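# How Many Quantiles Does a Threshold-Tracking CVaR Policy Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim and Malik (2022) execute a risk-averse policy from one distribution per state-action pair and a running threshold. Their guarantee requires a unique optimal CVaR policy that is stationary and Markov. We study their execution rule without this assumption, for nonnegative rewards and returns at most 1. If the stored distributions are true return distributions, the rule can lose $1/3-\sqrt\alpha$ at level $\alpha<1/9$, whichever ones are stored. If they are freely chosen $N$-quantile distributions that may depend on the time step, the best choice loses only
$$O\Big(\frac1N+\frac{\ln(1/\alpha)}{N^2}\Big),$$
independently of the horizon and the size of the MDP. We prove a matching lower bound for $e^{-N^{3/2}}\le\alpha\le1/2$. The results concern which policies can be represented, not how to learn them.

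## 1 Introduction

A policy that maximizes the static conditional value-at-risk (CVaR) must in general react to the reward collected so far. The classical solution adds a real threshold to the state (Bäuerle and Ott, 2011), and every value function then acquires a continuous argument.

Lim and Malik (2022) proposed a lighter design. The agent tracks the threshold but stores only $N$ quantiles for each state and action. It picks the action whose stored distribution has the least expected shortfall below the threshold. They proved that this rule, given the return distributions of an optimal policy, reproduces that policy if it is unique, stationary and Markov. They also observed that it sometimes extracts non-stationary optimal policies. We ask how far the guarantee can be extended.

Our first result is negative. In a three-step MDP, every table of true return distributions loses almost a third of the return range when $\alpha$ is small. This covers all fixed points of Lim and Malik's Bellman operator, whatever thresholds are used in training.

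Our main result shows that the architecture is not the obstacle, and determines its capacity. With time-indexed tables, for small $\varepsilon$ and $e^{-\varepsilon^{-3}}\le\alpha\le1/2$, the number of quantiles necessary and sufficient for worst-case loss $\varepsilon$ is
$$\Theta\Big(\frac1\varepsilon+\sqrt{\frac{\ln(1/\alpha)}{\varepsilon}}\Big).$$
The upper bound holds for every $\alpha$. Each quantile carries mass $1/N$, so one might expect to need $N\ge1/\alpha$. In fact the risk level has no effect on the rate until $\alpha$ is exponentially small in $N$.

Section 2 gives the setup, the main theorem and the lower bounds. Section 3 constructs tables that attain the upper bound, and Section 4 lists what remains open.

### 1.1 Related Works

The usual finite representation of the augmented problem is a grid of thresholds (Bastani et al., 2022). With spacing $\Delta$ and horizon $H$, Lazzati and Metelli (2025) match any return distribution within Wasserstein distance $H\Delta$, which gives CVaR error $H\Delta/\alpha$. With discount $\gamma$, Muni et al. (2026) obtain error $\gamma\Delta/((1-\gamma)\alpha)$. These guarantees require order $H/(\alpha\varepsilon)$ entries per state and action, with $H=1/(1-\gamma)$ in the discounted case. We remove the horizon and reduce the dependence on $\alpha$ to $\sqrt{\ln(1/\alpha)}$. The comparison concerns only the entries used at each time step. Those works also round the tracked threshold and give efficient algorithms, whereas the threshold here is exact.

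Marthe et al. (2023) and Ávila Pires et al. (2025) study which objectives distributional dynamic programming can optimize, without and with augmentation respectively. Hau et al. (2023) show that dynamic programming over risk levels can be suboptimal for CVaR. Our lower bounds apply to the execution rule and are not tied to one way of computing the table.

We borrow two tools. Replacing a policy by its conditional action probabilities goes back to Derman and Strauch (1966), and Bastani et al. (2022) apply this to accumulated rewards. Lemma 2 starts from correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007). The variance identity in Lemma 1 is an analogue of the second-order Tweedie formula (Efron, 2011).

## 2 Problem Setup and Main Results

An MDP has finite state and action sets $\mathcal X$ and $\mathcal A$, an initial state $x_0$, a countable bounded set of rewards, a kernel $p(r,x'|x,a)$ and a discount $\gamma\in(0,1]$. Terminal states are absorbing and pay zero. Write
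$$c_t=\sum_{i<t}\gamma^ir_i,\qquad Z=\lim_{t\to\infty}c_t .$$
**Throughout, rewards are nonnegative and $Z\le1$ on every trajectory.** Policies may be randomized and history-dependent.

For $\alpha\in(0,1)$, put $L=\ln(1/\alpha)$. The CVaR is (Rockafellar and Uryasev, 2000)
$$C_\alpha(Z)=\max_s\Big\{s-\frac1\alpha\mathbb E(s-Z)^+\Big\}.\tag{1}$$
Any $s$ with $\Pr(Z<s)\le\alpha\le\Pr(Z\le s)$ attains the maximum, in particular the quantile $q_\alpha(Z)=\inf\{s:\Pr(Z\le s)\ge\alpha\}$. Equivalently, $C_\alpha(Z)$ is the mean of the lowest $\alpha$-fraction of the distribution. It is therefore at most the mean of any other part of mass $\alpha$.

A *table* $U$ assigns a distribution $U_t(x,a)$ on $\mathbb R$ to each time, state and action. The index $t$ is redundant when the state records the time, as it does in all our examples. In an *$N$-quantile table*, each distribution is uniform on $N$ real numbers, with repetitions allowed. Let
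$$W_t(x,s,a)=-\mathbb E_{z\sim U_t(x,a)}(s-z)^+ .$$

**Algorithm 1** (Execution rule of Lim and Malik; ties go to the first action)

1. Play $a_0=\arg\max_aC_\alpha(U_0(x_0,a))$ and set $s_0=q_\alpha(U_0(x_0,a_0))$.
2. For $t\ge1$, set $s_t=(s_{t-1}-r_{t-1})/\gamma$ and play $a_t=\arg\max_aW_t(x_t,s_t,a)$.

Thus $s_t=(s_0-c_t)/\gamma^t$. Let $Z^U$ be the resulting return, and define
$$\mathrm{Loss}(N,\alpha)=\sup_{\text{MDPs}}\Big[\sup_\pi C_\alpha(Z^\pi)-\sup_{N\text{-quantile }U}C_\alpha(Z^U)\Big].$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $N\ge1$ and $0<\alpha\le1/2$,*
$$c\Big(\frac1N+\min\Big\{\frac L{N^2},\frac1{\sqrt N}\Big\}\Big)\le\mathrm{Loss}(N,\alpha)\le C\Big(\frac1N+\frac L{N^2}\Big).$$
*In particular, the bounds match up to constants when $L\le N^{3/2}$.*

*Proof.* We combine Propositions 3–5 below. For the upper bound, apply Proposition 5 with $\varepsilon=\max\{150/N,\,7200L/N^2\}$; if $\varepsilon>1$ there is nothing to prove. For the lower bound, use Proposition 3 if $L<10^5N$. Otherwise use Proposition 4 with $T=\lfloor\min\{\sqrt N,L/(10^5N)\}\rfloor$. □

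Loss at most $\varepsilon$ therefore forces $N\ge c/\varepsilon$ and $N\ge\min\{\sqrt{cL/\varepsilon},\,c^2/\varepsilon^2\}$. For $L\le\varepsilon^{-3}$ this gives the count stated in the introduction.

Our examples have a finite horizon, at most two actions per state, and $\gamma=1$. Dividing the reward at time $t$ by $\gamma^t$ adapts them to any discount.

### 2.1 What a Quantile Table Can Express

Call a deterministic policy *$N$-piece* if, at each $(t,x)$, its action is a step function of $c_t$ with at most $N$ pieces, and no breakpoint is an attainable value of $c_t$.

**Proposition 1.**
*(a) Every $N$-piece policy is executed by some $N$-quantile table.*
*(b) At a state with two actions and a time $t\ge1$, an $N$-quantile table changes its action at most $2N+1\le3N$ times along any monotone sequence of values of $c_t$.*

*Proof.* (a) Point masses at time $0$ produce any desired $a_0$ and $s_0$. Fix $t\ge1$ and $x$. The attainable thresholds are bounded. So the desired rule is to play $a^j$ for $s\in(b_j,b_{j+1})$, where $b_1<\dots<b_K<b_{K+1}=\infty$, $K\le N$, and consecutive actions differ.

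Let $\eta>0$ be less than half the smallest gap. Give action $a$ the atoms
$$b_j+\eta\big(\mathbf 1\{a=a^j\}-\mathbf 1\{j>1,\ a=a^{j-1}\}\big),\qquad j=1,\dots,K,$$
and $N-K$ further atoms at $0$. Up to a term that does not depend on $a$,
$$N\,W_t(x,s,a)=\sum_{j:\,a^j=a}\big(\min\{s-b_j,\ \eta,\ b_{j+1}-s\}\big)^+ .$$
The $j$th summand is positive exactly on $(b_j,b_{j+1})$, so $a^j$ is the unique maximizer there.

(b) The difference of the two functions $W_t(x,\cdot,a)$ is affine on each of at most $2N+1$ closed intervals covering the line. The chosen action changes at most once on each. □

### 2.2 Tables of True Return Distributions

Call a table *attainable* if each entry $U_t(x,a)$ is the return distribution of some policy that starts with $a$ at $x$. Different entries may come from different policies.

Consider any update $U(x,a)\leftarrow R+\gamma U(X',A')$, where $A'$ is selected using the table, the transition and independent randomness. In a finite-horizon MDP its fixed points are attainable, by backward induction. This includes Lim and Malik's operator $\widetilde{\mathcal T}_\psi$ for every threshold map $\psi$, and its average over any distribution of stored thresholds.

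**Proposition 2.** *For $0<\alpha<1/9$ there is a three-step MDP in which a 2-quantile table achieves CVaR $\frac23(1-\sqrt\alpha)$, while every attainable table achieves at most $\frac13(1+\sqrt\alpha)$. The gap is at least $\frac13-\sqrt\alpha$.*

*Proof.* Put $\delta=\sqrt\alpha$. The first step pays $0$ with probability $\alpha$, in which case we call the agent *poor*. Otherwise it pays $1/3$ and the agent is *rich*. Both outcomes lead to state $X_1$.

- At $X_1$, *go* pays $0$ and leads to $X_2$. The action *quit* terminates and pays $\frac13$, $\frac23$ or $\frac\delta3$, with probabilities $1-\delta$, $\delta(1-\delta)$ and $\delta^2$.
- At $X_2$, *safe* pays $\frac13$. The action *risky* pays $\frac23$ with probability $1-\delta$ and $0$ otherwise. Both terminate.

The policy that goes, and then plays risky exactly when poor, returns $2/3$ except on an event of probability $\alpha\delta$, where it returns $0$. Its CVaR is $\frac23(1-\delta)$, and Proposition 1(a) applies with $N=2$.

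Now fix an attainable table. Every policy has $\Pr(Z<1/3)\le\alpha\delta<\alpha$, so $s_0\ge1/3$. The advantage of risky over safe at threshold $s$ is
$$D(s)=(s-\tfrac13)^+-\delta s^+-(1-\delta)(s-\tfrac23)^+ ,$$
which is nonpositive for $s\le1/3$.

The entry for go is a mixture of safe and risky, with some weight $w$ on risky. The entry for quit is the mixture with weight $\delta$, except that its atom at $0$ has been raised. Hence, at a threshold $s>0$, go is selected only if
$$(w-\delta)D(s)>0.\tag{2}$$

If the poor agent does not end up playing risky, then $C_\alpha(Z^U)\le\mathbb E[Z^U\mid\text{poor}]\le(1+\delta)/3$.

If it does, then $D(s_0)\ge0$, and (2) gives $w>\delta$ and $s_0>1/3$. The rich agent's threshold $s_0-1/3$ is then positive. By (2), that agent either quits, or goes and plays risky. So for both agents the last reward is at most $\delta/3$ with probability at least $\delta^2=\alpha$. Again $C_\alpha(Z^U)\le(1+\delta)/3$. □

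### 2.3 Lower Bounds for Arbitrary Quantile Tables

We describe the next two examples with integer rewards and rescale at the end. In each, the accumulated reward determines an integer *deficit* $n$ that is not part of the state.

The agent *announces* an integer $j$ by descending a binary decision tree of fixed depth with zero rewards. Every allowed $j$ labels a leaf, and the first decision fixes the parity of $j$. We call $j-n$ the *error*. The *truthful* policy always announces $j=n$.

Fix an $N$-quantile table and the root of such a tree. The announcement is a function of $n$. Call a pair $\{n,n+1\}$ *split* if its members lead to different first decisions. By Proposition 1(b),

> (★) At each root, at most $3N$ pairs are split. The two errors of an unsplit pair differ by an odd integer.

**Proposition 3.** *For $0<\alpha\le1/2$, $\mathrm{Loss}(N,\alpha)\ge1/(576N)$.*

*Proof.* Let $M=12N$. With probability $1-\alpha$ the episode ends at once with return $2M$. Otherwise $n$ is uniform on $\{0,\dots,M-1\}$, the agent receives $M-n$, and it announces $j$ in the same range. It then receives $0$ with probability $j/(4M)$ and $M+j$ otherwise. All returns are at most $3M$.

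For every policy, $s=2M$ attains the maximum in (1). So the CVaR is $2M$ minus the average over $n$ of
$$\frac j{4M}(M+n)+\Big(1-\frac j{4M}\Big)(n-j)^+ .$$
Compared with $j=n$, any $j>n$ raises this expression by at least $1/4$. Any $j<n$ raises it by at least $\frac34-\frac12=\frac14$.

Partition the deficits into $6N$ consecutive pairs. By (★), at least $3N=M/4$ deficits have nonzero error. The table therefore loses at least $1/16$ to the truthful policy. Dividing the rewards by $3M$ gives the claim. □

For very small $\alpha$, errors can be made to accumulate. In the next example an error makes one of two opposite moves more likely and the other less likely. Neighbouring deficits usually have different errors, so along some histories these distortions compound.

**Proposition 4.** *If $T$ is an integer with $1\le T\le\sqrt N$ and $L\ge10^5\,TN$, then $\mathrm{Loss}(N,\alpha)\ge T/(86400N)$.*

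*Proof.* **Parameters.** Choose a multiple $M$ of $4T$ with $96N\le M\le100N$. Set
$$B=2^{80},\qquad S=6M,\qquad u=T/48,\qquad\kappa=\alpha u/S .$$
Then $T^2\le M$ and $\alpha\le B^{-18TM}$.

A *block* is a set of integers $j$ with a common value of $\lfloor j/(4T)\rfloor$. Write $\bar j=j\bmod4T\in\{0,\dots,4T-1\}$. For integers $T\le\ell\le3T$ and $0\le i\le T^2$, define
$$h_\ell(j)=\ell\,\bar j+12T^2\lfloor j/(4T)\rfloor,\qquad v_i(\ell,j)=\kappa\,B^{\,h_\ell(j)+7Ti}.$$
The increments of $h_\ell$ equal $\ell$ inside a block and are at least $\ell$ between blocks. Also $h_\ell(j)\le3Tj$, so $v_i(\ell,j)\le\alpha B^{13TM}\le1$ for $j<2M$.

**The MDP.** There is a root $(i,\ell)$ for each round $i$ and each $\ell$ as above. It is *inner* if $i<T^2$ and $T<\ell<3T$. At round $i$, accumulated reward $c$ corresponds to the deficit $n=M+i-c$.

For each $n\in\{0,\dots,M-1\}$, the first step pays $M-n$ and leads to $(0,2T)$ with probability $B^{-h_{2T}(n)}/(2M)$. With the remaining probability, which is at least $1/2$, it pays $S$ and terminates.

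At $(i,\ell)$ the agent announces an integer $j\in[-M,2M)$. One of the following then occurs.

- *Crash.* With probability $v_i(\ell,j)/8$, the episode ends with no further reward.
- *Move* (inner roots only). For each $d\in\{-1,1\}$ and $e\in\{-1,0,1\}$, with probability
$$\frac18\min\Big\{1,\frac{v_i(\ell,j)}{v_{i+1}(\ell+d,j+e)}\Big\},$$
the agent receives $1-e$ and goes to $(i+1,\ell+d)$. Its deficit becomes $n+e$.
- *Payout.* With the remaining probability, which is at least $1/8$, the agent receives $S-M-i+j>0$ and the episode ends. Its return is $S+j-n$.

Deficits stay in $[-M,2M)$, so all returns are at most $9M$. A crash leaves a return of at most $M+2T^2\le S/2$.

By backward induction, the truthful policy at $(i,\ell)$ with deficit $n$ eventually crashes with probability at most $v_i(\ell,n)$. Its total crash probability is therefore at most $\kappa/2$, and otherwise it returns $S$. Its CVaR is at least $S-S\kappa/(2\alpha)=S-u/2$.

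We show that every $N$-quantile table has CVaR at most $S-u$. After rescaling, the gap is then at least $u/(18M)\ge T/(86400N)$. Suppose, for a contradiction, that some table has CVaR greater than $S-u$.

**A family of histories.** Partition the integers $n\in[0,M)$ with $T\le\bar n<3T$ into $M/4$ consecutive pairs. For the analysis only, draw one of these pairs uniformly, and independently draw fair signs $d_0,d_1,\dots$. Put $\ell_i=2T+d_0+\dots+d_{i-1}$, and let $\tau_0$ be the first $i$ at which $(i,\ell_i)$ is not inner.

We always have $\tau_0+(\ell_{\tau_0}-2T)^2\ge T^2$. The two terms have equal expectations by optional stopping, so
$$\mathbb E\tau_0\ge T^2/2.\tag{3}$$

For $i\le\tau_0$, let $o_i^-\le o_i^+$ be the table's errors at $(i,\ell_i)$ for the two members of the pair. Let $\tau$ be the first $i$ such that
$$i=\tau_0,\quad\text{or}\quad o_i^+\ge T,\quad\text{or}\quad o_i^-\le-u .$$
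For $i<\tau$, let $n_i$ be a member with error $o_i^-$ if $d_i=1$, and one with error $o_i^+$ if $d_i=-1$. For now, let $n_\tau$ be either member. The sequence $(\ell_i,n_i)_{i\le\tau}$ specifies a history of the MDP. Write $j_i$ for its announcements and $e_i=n_{i+1}-n_i$.

For $i<\tau$ we have $|j_i-n_i|<T$. Hence $n_i$, $n_{i+1}$, $j_i$ and $j_i+e_i$ lie in one block, and
$$\frac{v_i(\ell_i,j_i)}{v_{i+1}(\ell_{i+1},j_i+e_i)}=B^{-7T-d_i\bar j_i-\ell_{i+1}e_i}=\frac{v_i(\ell_i,n_i)}{v_{i+1}(\ell_{i+1},n_{i+1})}\,B^{-d_i(j_i-n_i)}.\tag{4}$$
This number lies in $[B^{-14T},1]$. Under the table, the history therefore has probability at least
$$\frac{B^{-3TM}}{2M}\Big(\frac{B^{-14T}}8\Big)^{T^2}\ge\frac{B^{-17TM}}{2M\,8^M}\ge8\alpha .$$

Suppose $o_\tau^-\le-u$, and choose $n_\tau$ with this error. The history followed by a payout has probability at least $\alpha$ and return at most $S-u$, contrary to our assumption. So $o_\tau^->-u$ always. From now on choose $n_\tau$ with error $o_\tau^+$.

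**The crash probability.** By (4) and telescoping, the history followed by a crash has probability
$$\frac\kappa{2M}\,8^{-(\tau+1)}B^{\Gamma_1+\Gamma_2},\tag{5}$$
where
$$\Gamma_1=-\sum_{i<\tau}d_i(j_i-n_i),\qquad\Gamma_2=h_{\ell_\tau}(j_\tau)-h_{\ell_\tau}(n_\tau).$$

The event $\{i<\tau\}$ is determined by the pair and $d_0,\dots,d_{i-1}$. Given these, and on this event, $-d_i(j_i-n_i)$ has mean $(o_i^+-o_i^-)/2$. By (★), this mean is at least $1/2$ unless the pair is split at $(i,\ell_i)$. The pair is independent of the walk, so the expected number of split rounds before $\tau_0$ is at most $T^2\cdot3N/(M/4)\le T^2/8$. Thus
$$\mathbb E\Gamma_1\ge\tfrac12\mathbb E\tau-T^2/16 .$$

If $o_\tau^+\ge T$, then $\Gamma_2\ge T^2\ge\tau_0-\tau$. Otherwise $\tau=\tau_0$, the integers $j_\tau$ and $n_\tau$ share a block, and $\Gamma_2\ge-3Tu=-T^2/16$. In both cases $\Gamma_2\ge\tau_0-\tau-T^2/16$. With (3), this gives
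$$\mathbb E(\Gamma_1+\Gamma_2)\ge\tfrac12\mathbb E\tau_0-T^2/8\ge T^2/8 .$$

For each pair, the probability of starting in that pair and crashing is at least the average of (5) over the signs. Different pairs give disjoint events. Summing over the pairs and applying Jensen's inequality, we obtain
$$\Pr(\text{crash})\ge\frac M4\cdot\frac\kappa{2M}\,8^{-(T^2+1)}B^{T^2/8}=\kappa\,2^{7T^2-6}\ge2\kappa .$$
Take mass $2\kappa\le\alpha$ from the crashes and mass $\alpha-2\kappa$ from the episodes that end at the first step. Their mean return is at most $S-(S/2)(2\kappa/\alpha)=S-u$. This is the desired contradiction. □

Propositions 3 and 4 use the table only through (★). They apply equally to any deterministic rule based on time, state and accumulated reward that switches action at most $3N$ times per state.

## 3 Algorithm

We now convert an arbitrary policy $\pi$ into an $N$-piece policy. The new policy adds a single random shift $\xi\ge0$ to its accumulated reward. At each step it imitates the action probabilities of $\pi$ conditional on the shifted value. The shift is paid for once, which is why the horizon does not appear.

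We draw $\xi$ from a Gamma distribution. Increasing its shape parameter makes the conditional probabilities vary more slowly, even in the far tail. The first lemma quantifies this. Write $z_+^k=(z^+)^k$.

**Lemma 1.** *Let $k\ge3$ be an integer, let $0<\beta\le1$, and let $(c,A)$ be a random element of $[0,1]\times\mathcal A$. Define*
$$\rho_y(a)=\frac{\mathbb E\big[((y-c)_+^k+\beta)\,\mathbf 1\{A=a\}\big]}{F(y)},\qquad F(y)=\mathbb E(y-c)_+^k+\beta .$$
*Then*
$$\int_0^1\|\partial_y\rho_y\|_1\,dy\le\sqrt{1.5\,k}\,\Big(\frac{\ln(1/\beta)}k+1.1\Big).$$

*Proof.* Take two copies of the law of $(c,A)$. Weight the first by $(y-c)_+^k/F(y)$ and the second by $\beta/F(y)$. Together they form a probability measure $Q_y$, under which $A$ has law $\rho_y$. Let $w=1/(y-c)$ on the part of the first copy where $c<y$, and let $w=0$ elsewhere. Differentiating under the expectation gives
$$\frac{F'}F=k\,\mathbb E_{Q_y}w,\qquad\frac{F''}F=k(k-1)\,\mathbb E_{Q_y}w^2,$$
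$$\partial_y\rho_y(a)=k\,\mathbb E_{Q_y}\big[(w-\mathbb E_{Q_y}w)\,\mathbf 1\{A=a\}\big].$$
For $G=F^{1/k}$ it follows that $G''/G=(k-1)\operatorname{Var}_{Q_y}w$. Hence
$$\|\partial_y\rho_y\|_1\le k\sqrt{\operatorname{Var}_{Q_y}w}=\frac k{\sqrt{k-1}}\sqrt{\frac{G''}G}\le\sqrt{1.5\,k}\,\sqrt{\frac{G''}G}.$$

Since $G',G''\ge0$, the arithmetic-geometric mean inequality yields
$$2\sqrt{\frac{G''}G}\le\frac{G+G'}G+\frac{G''}{G+G'}\le1+(\ln G)'+\big(\ln(G+G')\big)' .$$
We have $G(0)=\beta^{1/k}$ and $G(1)\le2^{1/3}<1.3$. Also $G'=F^{1/k-1}\,\mathbb E(y-c)_+^{k-1}\le1$ by Jensen's inequality. Integrating, and using $1+\ln1.3+\ln2.3<2.2$, completes the proof. □

The second lemma turns a bound on variation into a bound on jumps. We need it to hold for every realization, because a table has the same size at all times and states.

**Lemma 2.** *Let $(\rho_y)_{y\in[0,1]}$ be a continuously differentiable path of distributions on $\mathcal A$ with $\int_0^1\|\partial_y\rho_y\|_1dy\le V$, where $V>0$. There is a random step function $f:[0,1)\to\mathcal A$ that always has at most $6V+5$ jumps and satisfies $f(y)\sim\rho_y$ for every $y$.*

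*Proof.* We first bound the expected number of jumps. Draw independent uniform points $(A_i,\zeta_i)$ of $\mathcal A\times[0,1]$. For dyadic $y$, select $A_i$ for the first $i$ with $\zeta_i<\rho_y(A_i)$. The selected action has law $\rho_y$.

The selections at $y$ and $y'$ can differ only if the first point accepted by either is rejected by the other. This has probability
$$\frac{\|\rho_y-\rho_{y'}\|_1}{\sum_a\max\{\rho_y(a),\rho_{y'}(a)\}}\le\|\rho_y-\rho_{y'}\|_1 .$$
The number of changes along a dyadic grid increases under refinement and has mean at most $V$. By monotone convergence, right limits along the dyadics almost surely define a step function $f_0$ whose number of jumps $J$ satisfies $\mathbb EJ\le V$. By continuity, $f_0(y)\sim\rho_y$ for all $y$.

Next we redistribute the jumps. Put $K=\lceil2V\rceil$. Call $f_0$ *light* if $J\le K$ and *heavy* otherwise. Then $\Pr(\text{light})\ge1/2$. Let $\nu$ be the law of $f_0$ conditional on being light.

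Cut a heavy $f_0$ at every $K$th jump. This gives points $0=y_0<y_1<\dots<y_m<y_{m+1}=1$, where $m=\lfloor J/K\rfloor$. Draw $f_1,\dots,f_m$ independently from $\nu$. For $0\le i\le m$, define
$$\phi_i=\begin{cases}f_i&\text{on }[0,y_i),\\ f_0&\text{on }[y_i,y_{i+1}),\\ f_{i+1}&\text{on }[y_{i+1},1),\end{cases}$$
ignoring empty intervals. Each $\phi_i$ has at most $3K+2\le6V+5$ jumps. At every $y$, the list $(\phi_0(y),\dots,\phi_m(y))$ is a permutation of $(f_0(y),\dots,f_m(y))$.

Consider the measure
$$\big(\Pr(\text{light})-\mathbb E[m\,\mathbf 1_{\text{heavy}}]\big)\,\nu+\mathbb E\Big[\mathbf 1_{\text{heavy}}\sum_{i=0}^m\delta_{\phi_i}\Big].$$
It is nonnegative because $\mathbb E[m\,\mathbf 1_{\text{heavy}}]\le V/K\le1/2$. By the permutation property, it has total mass $1$ and the same marginal as $f_0$ at every $y$. Draw $f$ from it. □

**Algorithm 2** (From a policy to a quantile table)

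Input: a policy $\pi$, a level $\alpha\in(0,1)$ and an accuracy $\varepsilon\in(0,1]$.

1. Set $k=\max\{3,\lceil\varepsilon L\rceil\}$, $\lambda=(k+2)/\varepsilon$, $\beta=\alpha e^{-3\lambda}$, and
$$g(z)=\frac{\lambda^{k+1}}{k!}\,(z_+^k+\beta)\,e^{-\lambda z},\qquad z\in\mathbb R .$$
2. Define $m_t(x,y,a)=\mathbb E^\pi[g(y-c_t)\mathbf 1\{x_t=x,\,a_t=a\}]$ and $m_t(x,y)=\sum_am_t(x,y,a)$.
3. For each $(t,x)$ that $\pi$ can reach, independently draw $f_{t,x}$ by Lemma 2 from the path $\rho^{t,x}_y(a)=m_t(x,y,a)/m_t(x,y)$. Extend $f_{t,x}$ to $[1,\infty)$ by its last value. At all other $(t,x)$, use a constant function.
4. Independently draw $\xi$ from the Gamma distribution with shape $k+1$ and rate $\lambda$.
5. Use Proposition 1(a) to encode the policy $a_t=f_{t,x_t}(\xi+c_t)$.

**Proposition 5.** *Let $N\ge60\sqrt{3+\varepsilon L}\,/\varepsilon$. Algorithm 2 almost surely yields an $N$-quantile table $U$. With positive probability, $C_\alpha(Z^U)\ge C_\alpha(Z^\pi)-\varepsilon$.*

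*Proof.* **Size.** The path $\rho^{t,x}$ has the form in Lemma 1. The relevant law is that of $(c_t,a_t)$ given $x_t=x$ under $\pi$, reweighted in proportion to $e^{\lambda c_t}$. Since $\ln(1/\beta)=L+3\lambda\le6k/\varepsilon$, the variation is at most $9\sqrt k/\varepsilon$.

By Lemma 2, each $f_{t,x}$ has at most $54\sqrt k/\varepsilon+6\le60\sqrt k/\varepsilon$ pieces. This is at most $N$, because $k\le3+\varepsilon L$. The attainable values of $c_t$ are countable, and $\xi$ has a density and is independent of the breakpoints. So the policy in step 5 is almost surely $N$-piece.

**Performance.** Put $y_t=\xi+c_t$ along the new policy. Let $\mu_t(x,y)$ be the density of $(x_t,y_t)$, averaged over the draws of the algorithm. It vanishes for $y<0$. We claim that
$$\mu_t(x,y)\le m_t(x,y)\qquad\text{for }y<1.\tag{6}$$

For $t=0$, this holds because $g$ dominates the density of $\xi$. For the inductive step, note that the functions $f_{t,x}$ of time $t$ are independent of $(x_t,y_t)$. When $y_t<1$, the action therefore has conditional law $\rho^{t,x_t}_{y_t}$. Rewards are nonnegative, so for $y<1$,
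$$\begin{aligned}\mu_{t+1}(x',y)&=\sum_{x,a,r}\mu_t(x,y-\gamma^tr)\,\rho^{t,x}_{y-\gamma^tr}(a)\,p(r,x'|x,a)\\&\le\sum_{x,a,r}m_t(x,y-\gamma^tr,a)\,p(r,x'|x,a)=m_{t+1}(x',y).\end{aligned}$$
States that $\pi$ cannot reach contribute nothing, by the inductive hypothesis. This proves (6).

Let $s^*=q_\alpha(Z^\pi)\in[0,1]$. Integrate $(s^*-y)^+$ against (6) over $[0,1)$. The Gamma part of $g$ contributes at most $\mathbb E^\pi(s^*-c_t)^+$, because it is a probability density on $[0,\infty)$. The $\beta$ part contributes at most $\beta e^\lambda\lambda^k/k!\le\beta e^{2\lambda}=\alpha e^{-\lambda}$. Letting $t\to\infty$ gives
$$\mathbb E(s^*-\xi-Z^U)^+\le\mathbb E(s^*-Z^\pi)^++\alpha e^{-\lambda}.$$

For each outcome of the draws, choose $s=s^*-\xi$ in (1). This gives a lower bound on $C_\alpha(Z^U)$. Its mean over the draws is at least
$$C_\alpha(Z^\pi)-\frac{k+1}\lambda-e^{-\lambda}\ge C_\alpha(Z^\pi)-\frac{k+2}\lambda=C_\alpha(Z^\pi)-\varepsilon .$$
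An integrable random variable is at least its mean with positive probability, which completes the proof. □

## 4 Conclusion and Future Work

For tables of true return distributions, the stationarity assumption in Lim and Malik's guarantee cannot simply be dropped, even if only near-optimality is sought. With freely chosen, time-indexed quantiles, their execution rule needs no such assumption. Its worst-case loss is then $\Theta(1/N+\ln(1/\alpha)/N^2)$ for $e^{-N^{3/2}}\le\alpha\le1/2$. A training method that reaches this rate must therefore use targets other than return distributions.

Three questions remain open. Our bounds do not match when $\ln(1/\alpha)$ is much larger than $N^{3/2}$. We do not know whether the upper bound holds for time-independent tables in MDPs with cycles. Finally, Algorithm 2 starts from a good policy, and it would be useful to learn such tables directly.
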